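\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Ent}{Ent}
\allowdisplaybreaks

\title{Estimation in Tensor Ising Models Without a Spectral Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study maximum pseudolikelihood (MPL) estimation of the inverse temperature $\beta$ of a $p$-tensor Ising model from one sample on $N$ nodes. Mukherjee, Son and Bhattacharya proved $\sqrt N$-consistency under a moment bound on the operator norm of a local interaction matrix. We prove a finite-sample error bound that holds for every tensor, and more generally for every polynomial Hamiltonian of degree at most $p$. It depends on the model only through $p$ and the log-partition function $F_N$. The rate is $(F_N(\beta)-2F_N(\beta/2))^{-1/2}$, and the constant is exponential in an explicit energy-to-entropy ratio. The exponential dependence is necessary, and no estimator has a faster rate on a subset of $(0,\beta)$ of positive measure. In particular, whenever the Hamiltonian is $O(N)$, there is an explicit threshold above which the MPL estimate is $\sqrt N$-consistent, and below which every estimator fails to be so at almost every $\beta$. Applications include hypergraphs with arbitrary degree sequences and $p$-spin glasses with arbitrary variance profiles. The proof combines an exact two-spin identity, Grothendieck's inequality, and an entropy interpolation.
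\end{abstract}

\maketitle

\section{Introduction}

Tensor Ising models describe binary data in which groups of nodes interact. For a Hamiltonian $H_N$ on $\cC_N=\{-1,1\}^N$, the model is
\begin{equation}\label{model}
\P_\beta(x)=2^{-N}e^{\beta H_N(x)-F_N(\beta)},\qquad F_N(\beta)=\log \E_0\, e^{\beta H_N(X)},
\end{equation}
where $\P_0$ is the uniform distribution. Throughout, $p\ge2$ is fixed and $H_N$ is a known, non-zero multilinear polynomial
\begin{equation}\label{ham}
H_N(x)=\sum_{A\subseteq[N],\ 1\le |A|\le p}c_A\prod_{i\in A}x_i,
\end{equation}
which we also regard as a function on $\R^N$. The function $F_N$ is convex on $\R$, and $F_N(0)=F_N'(0)=0$. The \emph{$p$-tensor Ising model} is the case in which only sets of size $p$ occur. Then $H_N(x)=\sum J_{i_1\ldots i_p}x_{i_1}\cdots x_{i_p}$ for a symmetric tensor with vanishing diagonals. The task is to estimate $\beta>0$ from a single sample $X\sim\P_\beta$. Since $F_N$ is hard to compute, the usual tool is Besag's maximum pseudolikelihood (MPL) estimate $\hat\beta_N$ \cite{besag}.

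For $p=2$, Chatterjee \cite{chatterjee} proved that $\hat\beta_N$ is $\sqrt N$-consistent\footnote{Estimators $T_N$ are \emph{$r_N$-consistent} at $\beta$ if $\lim_{M\to\infty}\limsup_{N\to\infty}\P_\beta(r_N|T_N-\beta|>M)=0$.} if the interaction matrix has bounded operator norm and $F_N(\beta)$ is of order $N$. Bhattacharya and Mukherjee \cite{BM} kept the norm bound and obtained the rate $F_N(\beta)^{-1/2}$ away from critical points, under two further conditions. Dagan, Daskalakis, Dikkala and Kandiros \cite[Corollary 10]{DDDK} obtained this rate at all temperatures, up to a factor $\log\log N$, for matrices with bounded absolute row sums. For $p\ge3$, Daskalakis, Dikkala and Panageas \cite{DDP} treated bounded weighted degrees. The closest result to ours is the main theorem of Mukherjee, Son and Bhattacharya \cite{MSB}. It concerns the local interaction matrix of a $p$-tensor model, which equals $\nabla^2H_N(x)/(p(p-1))$, and it gives $\sqrt N$-consistency under the conditions
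\[
\text{(S1)}\quad \sup_N\E_\beta\|\nabla^2H_N(X)\|^4<\infty,
\qquad\qquad
\text{(S2)}\quad \liminf_{N\to\infty}\frac{F_N(\beta)}N>0 .
\]

All of these results need a bound on an operator norm, and a single vertex can destroy such a bound. Suppose that $H_N$ has weights $\pm1$ on the edges of a $p$-uniform hypergraph, and that the $d$ edges through some vertex meet only at that vertex. The corresponding row of $\nabla^2H_N(x)$ has length at least $\sqrt d$ for every $x$. Thus (S1) already fails for sparse Erd\H os--R\'enyi hypergraphs.

In this paper we remove the spectral condition. Theorem \ref{main} bounds the error of $\hat\beta_N$ for every Hamiltonian \eqref{ham}, every $N$ and every $\beta>0$, in terms of $p$ and $F_N$ alone. Theorem \ref{lower} is a corresponding lower bound for all estimators. Together they locate the threshold for $\sqrt N$-consistent estimation in every model with $\max_x|H_N(x)|=O(N)$, and they show that the MPL estimate attains it (Corollary \ref{extensive}). In \cite{MSB} such a threshold was found for the hypergraph stochastic block model. We apply this to spin glasses (Corollary \ref{glass}) and to hypergraphs with unbounded degrees (Corollary \ref{sparse}).

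The method also gives more when a spectral condition does hold. A uniform bound on $\|\nabla^2H_N(x)\|$ yields the rate $F_N(\beta)^{-1/2}$ for all $p$ and all $\beta$, with no logarithmic loss (Corollary \ref{spectral}). Moreover, the fourth moment in (S1) can be replaced by the second (Proposition \ref{second}), so our results contain the main theorem of \cite{MSB}.

\subsection{Related Work on Joint Estimation and Limit Theorems}
Joint estimation of $\beta$ and an external field is studied in \cite{GM} for matrices with bounded row sums, in \cite{CSW} for spin glasses with bounded operator norm, and in \cite{MSW} for cubic tensors with bounded row sums. Deb \cite{deb} proves central limit theorems for MPL estimates, and Miles and Bhattacharya \cite{MB} consider regression under tensor dependence. We treat only the rate of estimation of the single parameter $\beta$.

\section{Statements of the Main Results}\label{sec:statements}

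Section \ref{sec:rate} contains the general upper and lower bounds, and Section \ref{sec:app} their applications. Section \ref{sec:sharp} shows that the form of the constant in the upper bound is necessary. We write $a\lesssim_p b$ if $a\le Cb$ with $C$ depending only on $p$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. We also put
\[
I(t)=\tfrac12\{(1+t)\log(1+t)+(1-t)\log(1-t)\},
\]
and recall that $0\le I(t)\le t^2$ on $[-1,1]$.

\subsection{Rate of Consistency of the MPL Estimator}\label{sec:rate}

The derivative $\partial_iH_N(x)$ does not involve $x_i$, and under $\P_\beta$ the conditional mean of $X_i$ given the other spins is $\tanh(\beta\,\partial_iH_N(X))$. The MPL estimate is therefore
\[
\hat\beta_N=\inf\Big\{t\ge0:\ \sum_{i=1}^N\partial_iH_N(X)\big(X_i-\tanh(t\,\partial_iH_N(X))\big)=0\Big\},
\]
with $\inf\emptyset=\infty$. For $p$-tensor models this is the estimate studied in \cite{MSB}. Our bound involves two functionals of $F_N$.

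\begin{defn}
For $\beta>0$, let
\[
R_N(\beta)=F_N(\beta)-2F_N(\beta/2),\qquad
\kappa_N(\beta)=\inf_{0<\gamma\le\beta}\ \frac\beta\gamma\left(1+\frac{\max\{F_N(\gamma),F_N(-\gamma)\}}{R_N(\beta)}\right).
\]
\end{defn}

The first is the R\'enyi divergence of order $1/2$ between $\P_\beta$ and $\P_0$. It is also a weighted integral of the Fisher information $F_N''$:
\begin{equation}\label{renyi}
R_N(\beta)=-2\log\sum_x\sqrt{\P_\beta(x)\P_0(x)}=\int_0^\beta\min\{t,\beta-t\}\,F_N''(t)\,dt .
\end{equation}
In particular, $R_N$ is positive and increasing. The number $\kappa_N(\beta)\in[1,\infty)$ compares the energy scale of the model with the entropy loss $R_N(\beta)$.

\begin{thm}\label{main}
For every $p\ge2$ there is a constant $C_p$ such that, for every $N$, every Hamiltonian \eqref{ham}, every $\beta>0$ and every $\varepsilon\in(0,1]$,
\begin{equation}\label{mainbound}
\P_\beta\big(|\hat\beta_N-\beta|\ge\varepsilon\beta\big)\le\frac{e^{C_p\kappa_N(\beta)}}{\varepsilon^2R_N(\beta)} .
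\end{equation}
In particular, if $\kappa_N(\beta)=O(1)$ and $R_N(\beta)\to\infty$, then $\hat\beta_N$ is $\sqrt{R_N(\beta)}$-consistent at $\beta$.
\end{thm}

The proof is in Section \ref{sec:main}. As in \cite{chatterjee,BM,MSB}, we show that the score is small and that the log-pseudolikelihood has enough curvature. Those papers use the operator norm in both steps. In particular, their bound on the variance of the score contains a term that is quadratic in $\nabla^2H_N$. We show by an exact two-spin computation that the covariances can instead be bounded by expectations that are \emph{linear} in $\nabla^2H_N(X)$. For $p\ge3$ this matrix is random and is correlated with the unbounded vectors it is tested against. We decouple the two, apply Grothendieck's inequality conditionally, and bound the result by free energies. For the curvature, an entropy inequality shows that a configuration with a large likelihood ratio is very unlikely to have both small local fields and a small score.

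\begin{remark}
The function $\gamma\mapsto(\gamma/\beta)F_N(\beta)-F_N(\gamma)$ is concave and non-negative on $[0,\beta]$, so it is at most twice its value at $\beta/2$. That is,
\begin{equation}\label{chord}
R_N(\beta)\ge\frac\gamma\beta F_N(\beta)-F_N(\gamma),\qquad 0<\gamma\le\beta .
\end{equation}
Hence $F_N(\beta)/\kappa_N(\beta)\le R_N(\beta)\le F_N(\beta)$, and for bounded $\kappa_N(\beta)$ the rate is $F_N(\beta)^{-1/2}$. For a tensor of odd order, or for non-negative coefficients $c_A$, all moments $\E_0H_N^k$ are non-negative. Then $F_N(-\beta)\le F_N(\beta)$ and $\kappa_N(\beta)\le1+F_N(\beta)/R_N(\beta)$. For these models the single condition $F_N(\beta)\ge(2+\delta)F_N(\beta/2)$, with $\delta>0$, gives $\kappa_N(\beta)\le2+2/\delta$.
\end{remark}

The quantity $R_N$ also limits every other estimator.

\begin{thm}\label{lower}
Let $\{H_N\}$ be any sequence of Hamiltonians and let $\beta_1>0$. Suppose that $r_N\to\infty$ and $\liminf_N R_N(\beta_1)/r_N^2=0$. Then, for any estimators $T_N$, the set of $\beta\in(0,\beta_1)$ at which $T_N$ is $r_N$-consistent has Lebesgue measure zero.
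\end{thm}

A null set must be allowed, since a constant estimator is exact at one point.

\subsection{Applications}\label{sec:app}

\subsubsection{Extensive Hamiltonians}
Call $\{H_N\}$ \emph{extensive} if $\max_{x\in\cC_N}|H_N(x)|=O(N)$. This is the usual normalization in statistical physics, and it allows both the degrees and $\|\nabla^2H_N\|$ to diverge. Define
\[
\beta^*=\inf\Big\{\beta>0:\ \liminf_{N\to\infty}\frac{R_N(\beta)}N>0\Big\}\in[0,\infty].
\]
If $F_N/N$ converges, then $[0,\beta^*)$ is the initial interval on which the limit is linear.

\begin{cor}\label{extensive}
Let $\{H_N\}$ be extensive.
\begin{enumerate}
\item The MPL estimate is $\sqrt N$-consistent at every $\beta$ with $\liminf_N R_N(\beta)/N>0$, and hence at every $\beta>\beta^*$.
\item No sequence of estimators is $\sqrt N$-consistent on a subset of $(0,\beta^*)$ of positive measure.
\end{enumerate}
\end{cor}

Thus, in an extensive model, the MPL estimate is $\sqrt N$-consistent at almost every $\beta$ at which any given competitor is, including the maximum likelihood estimate.

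\subsubsection{Spin Glasses with an Arbitrary Variance Profile}
Let $c_A=\epsilon_Aw_A$, where the $\epsilon_A$ are independent uniform signs and the weights $w_A=w_{A,N}$ are deterministic. Put $d_i=\sum_{A\ni i}w_A^2$.

\begin{cor}\label{glass}
Suppose that $\sum_Aw_A^2=O(N)$. Almost surely, the following holds. If
\begin{equation}\label{spread}
\liminf_{N\to\infty}\frac1N\sum_{i=1}^N\min\{d_i,1\}>0,
\end{equation}
then $\hat\beta_N$ is $\sqrt N$-consistent at every $\beta>0$. If \eqref{spread} fails, then no sequence of estimators is $\sqrt N$-consistent on a set of positive measure.
\end{cor}

For example, take $c_A=N^{(1-p)/2}g_A$ for $|A|=p$, where the $g_A$ form an infinite i.i.d.\ symmetric array with finite, non-zero variance. Condition on the $|g_A|$. The strong law gives $\sum_Aw_A^2=O(N)$, and Hoeffding's inequality for the variables $\min\{g_A^2,1\}$ gives \eqref{spread}. So the result of \cite{MSB} for the Gaussian $p$-spin Sherrington--Kirkpatrick model extends to all such disorder. Corollary \ref{glass} also covers mixed and diluted models.

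\subsubsection{Ising Models on Hypergraphs}
Let $E_N$ be the edge set of a $p$-uniform hypergraph on $[N]$, and give each edge the weight $N/|E_N|$. Then $|H_N|\le N$, so Corollary \ref{extensive} applies to \emph{every} sequence of hypergraphs. In the sparse case there is a simple criterion for $\beta^*=0$.

\begin{cor}\label{sparse}
Let $c_A\in\{-1,1\}$ for $A\in E_N$, and $c_A=0$ otherwise. If $|E_N|=O(N)$ and $E_N$ contains $\Omega(N)$ pairwise disjoint edges, then $\hat\beta_N$ is $\sqrt N$-consistent at every $\beta>0$.
\end{cor}

\subsubsection{Models with a Spectral Condition}\label{sec:spec}

\begin{cor}\label{spectral}
Consider a $p$-tensor model with $\beta\max_{x\in\cC_N}\|\nabla^2H_N(x)\|\le\Lambda$. For all $\varepsilon\in(0,1]$,
\[
\P_\beta\big(|\hat\beta_N-\beta|\ge\varepsilon\beta\big)\le\frac{C(p,\Lambda)}{\varepsilon^2F_N(\beta)} .
\]
\end{cor}

For $p=2$ this removes the additional conditions of \cite{BM}, as well as the row-sum condition and the factor $\log\log N$ of \cite{DDDK}. The bound of \cite{DDDK} has a better, logarithmic, dependence on the failure probability, which we do not obtain.

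Condition (S1) is an average under $\P_\beta$ and not a uniform bound, so we treat it separately.

\begin{prop}\label{second}
In a $p$-tensor model, if $\sup_N\E_\beta\|\nabla^2H_N(X)\|^2<\infty$ and \textup{(S2)} holds, then $\hat\beta_N$ is $\sqrt N$-consistent at $\beta$.
\end{prop}

\subsection{Sharpness of the Constant}\label{sec:sharp}

\begin{example}[The exponential is necessary]
Let $H_N$ be the sum of $n=\lfloor e^{2\beta}/2\rfloor$ monomials of degree $p$ on disjoint sets, and let $\beta\to\infty$. Then $F_N(\beta)=n\log\cosh\beta$ and $R_N(\beta)=n\log(1+\tanh^2(\beta/2))$. So $R_N(\beta)$ is of order $e^{2\beta}$ and $\kappa_N(\beta)$ is of order $\beta$. With probability at least $1-ne^{-2\beta}\ge1/2$, all the monomials equal $1$, and then $\hat\beta_N=\infty$. Hence the numerator in \eqref{mainbound} cannot be replaced by $e^{o(\kappa_N(\beta))}$.
\end{example}

\begin{example}[The term $F_N(-\gamma)$ is necessary]
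Let $4$ divide $N$, and put $M=\sum_ix_i$ and $q=M(1-2M/N)$. On $\cC_N$, the function $H_N=M-q^2+\E_0q^2$ has the form \eqref{ham} with $p=4$, and $\E_0q^2\le9N$. Fix $\beta>0$. The law of $M$ is proportional to
\[
\pi(M)=2^{-N}\binom N{(N+M)/2}e^{\beta M-\beta q^2}.
\]
If $M<N/4$, then $|q|\ge|M|/2$, so these values have total weight $O(1)$. If $M=N/2+k\ge N/4$, then $|q|\ge|k|/2$, so $\pi(M)\le3^{|k|}e^{\beta k-\beta k^2/4}\pi(N/2)$. These values have total weight $O(\pi(N/2))$. Stirling's formula for $\pi(0)$ and $\pi(N/2)$ now gives
\[
F_N(\beta)=\beta\,\E_0q^2+N\big(\beta/2-I(1/2)\big)_++O(\log N).
\]
For $\beta>2I(1/2)$, both $F_N(\beta)$ and $R_N(\beta)$ are of order $N$. So $\kappa_N(\beta)$ would be bounded if $F_N(-\gamma)$ were left out of its definition. However, $\P_\beta(M=N/2)$ is bounded away from zero, and given this event the law of $X$ does not depend on $\beta$. Hence no estimator is consistent at two such values of $\beta$.
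\end{example}

\subsection{Organization}
Theorem \ref{main} is proved in Section \ref{sec:main}, and Theorem \ref{lower} and Corollary \ref{extensive} in Section \ref{sec:lower}. Section \ref{sec:cors} proves Corollaries \ref{glass} and \ref{sparse}. Section \ref{sec:specproofs} proves the results of Section \ref{sec:spec}.

\section{Proof of Theorem \ref{main}}\label{sec:main}

Fix $N$ and $\beta$, drop the subscript $N$, and write $R=R(\beta)$ and $\kappa=\kappa(\beta)$. With $h(x)=\beta\nabla H(x)$, define the following functions of $x$:
\[
\ell=\beta H-F(\beta),\qquad W=\sum_ix_ih_i,\qquad S=\sum_ih_i(x_i-\tanh h_i),\qquad L=\sum_iI(\tanh h_i).
\]
Here $\ell=\log(\P_\beta/\P_0)$, and $S$ is $\beta$ times the pseudolikelihood score. Near a phase transition, $\ell(X)$ may take values of different orders of magnitude. We therefore work separately on the sets $\cE_b=\{b/2<\ell\le b\}$. We first state the two estimates that we need and deduce the theorem from them.

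\begin{lem}\label{score}
For $b\ge\max\{R,2\}$ and $K\ge1$,
\[
\E_\beta\big[S^2\,\one\{\ell\le b,\ W\le Kb\}\big]\lesssim_p\kappa^2b+K^2 .
\]
\end{lem}

\begin{lem}\label{curv}
There are constants $K_p\ge1$ and $c_p>0$ such that, for all $b\ge R$,
\begin{align}
\P_\beta\big(\cE_b\cap\{W>K_p\kappa b\}\big)&\le e^{-b},\label{curv1}\\
\P_\beta\big(\cE_b\cap\{L\le b/8,\ S\le b/8\}\big)&\le e^{-c_pb/\kappa}.\label{curv2}
\end{align}
\end{lem}

We pass from the score to the estimate by the truncation used in \cite{BM,MSB}.

\begin{obs}\label{root}
Let $a,M>0$ and $\varepsilon\in(0,1]$. If $\sum_ih_i^2\one\{|h_i|\le M\}\ge a$ and $|S|<\varepsilon a\sech^2(2M)$, then $|\hat\beta-\beta|<\varepsilon\beta$.
\end{obs}

\begin{proof}
The function $\psi(\theta)=\sum_ih_i(x_i-\tanh(\theta h_i))$ is strictly decreasing. It satisfies $\psi(1)=S$, and $-\psi'\ge a\sech^2(2M)$ on $[0,2]$. So it has a unique zero, which lies in $(1-\varepsilon,1+\varepsilon)$ and equals $\hat\beta/\beta$.
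\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume $R\ge2$, since otherwise the bound is trivial for $C_p\ge1$. By Markov's inequality,
\[
\P_\beta(\ell\le R/2)\le e^{R/4}\,\E_\beta e^{-\ell/2}=e^{-R/4}.
\]
The event $\{\ell>R/2\}$ is the union of the sets $\cE_b$ with $b=2^kR$, $k\ge0$. Fix such a $b$, and put $K=K_p\kappa$, $M=64K$ and $\mu=\sech^2(2M)/16$. Suppose that
\begin{equation}\label{good}
W\le Kb,\qquad |S|<\varepsilon\mu b,\qquad L>b/8 .
\end{equation}
Then $\sum_ih_i\tanh h_i=W-S\le2Kb$. As $\tanh M\ge1/2$, at most $4Kb/M=b/16$ indices have $|h_i|>M$. Since $I(\tanh h_i)\le\min\{h_i^2,1\}$, it follows that
\[
\sum_ih_i^2\one\{|h_i|\le M\}\ge L-b/16\ge b/16 .
\]
Observation \ref{root} then gives $|\hat\beta-\beta|<\varepsilon\beta$.

Note that $|S|<\varepsilon\mu b$ implies $S\le b/8$. By Lemma \ref{curv}, Lemma \ref{score} and Markov's inequality, the probability that $\cE_b$ occurs and \eqref{good} fails is therefore
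\[
\lesssim_p\ e^{-b}+\frac{\kappa^2}{\varepsilon^2\mu^2b}+e^{-c_pb/\kappa}\ \lesssim_p\ \frac{\kappa^2}{\varepsilon^2\mu^2b}.
\]
Summing over $k$ and adding $e^{-R/4}$, we get $\P_\beta(|\hat\beta-\beta|\ge\varepsilon\beta)\lesssim_p\kappa^2/(\varepsilon^2\mu^2R)$. Since $\mu^{-1}\le16e^{256K_p\kappa}$ and $\kappa\ge1$, this proves \eqref{mainbound}.
\end{proof}

\subsection{Bounding Derivatives of the Hamiltonian by Free Energies}

For a probability measure $Q$ on $\cC_N$, let $D(Q)$ be its Kullback--Leibler divergence from the uniform measure. We use the same notation for the marginal $Q_U$ on a set $U\subseteq[N]$ of coordinates. For $x\in\R^N$, let $x^U$ be the vector that agrees with $x$ on $U$ and vanishes elsewhere. We recall the Gibbs variational inequality: for every function $f$ on $\cC_N$,
\begin{equation}\label{gibbs}
\E_Qf\le\log\E_0e^f+D(Q).
\end{equation}
The next lemma interpolates between \eqref{gibbs} and the mean-field lower bound on $F$ (for which see \cite{CD}).

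\begin{lem}\label{interp}
Let $Q$ be a probability measure on $\cC_N$, let $z:\cC_N\to[-1,1]^N$, and let $\lambda\in\R$. For all $U\subseteq[N]$ and $\eta\in[0,1]$,
\begin{align}
\lambda\,\E_QH\big(X^{U^c}+z(X)^U\big)&\le F(\lambda)+D(Q_{U^c})+\E_Q\sum_{i\in U}I(z_i(X)),\label{int1}\\
\lambda\,\E_QH\big((1-\eta)X+\eta z(X)\big)&\le F(\lambda)+(1-\eta)D(Q)+\eta\,\E_Q\sum_{i}I(z_i(X)).\label{int2}
\end{align}
\end{lem}

\begin{proof}
Let $X\sim Q$. Let $Y$ agree with $X$ outside $U$, and given $X$, let the $Y_i$, $i\in U$, be independent signs with means $z_i(X)$. By multilinearity, $\E H(Y)=\E_QH(X^{U^c}+z(X)^U)$. Conditioning reduces the Shannon entropy $\Ent$, so
\[
\Ent(Y)\ge\Ent(X^{U^c})+\Ent(Y^U\mid X)=N\log2-D(Q_{U^c})-\E_Q\sum_{i\in U}I(z_i(X)).
\]
Applying \eqref{gibbs} to the law of $Y$ and $f=\lambda H$ gives \eqref{int1}.

Now let $U$ contain each index independently with probability $\eta$. The chain rule gives $\Ent(X^{U^c})\ge\sum_{i\notin U}\Ent(X_i\mid X_1,\dots,X_{i-1})$ for each $U$. Hence the average of $D(Q_{U^c})$ is at most $(1-\eta)D(Q)$; this is Shearer's inequality \cite{CGFS}. Averaging \eqref{int1} over $U$ and using multilinearity again gives \eqref{int2}.
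\end{proof}

For $a\ge0$, the definition of $\kappa$ implies
\[
\inf_{0<\gamma\le\beta}\frac\beta\gamma\big(\max\{F(\gamma),F(-\gamma)\}+a\big)\le\kappa(R+a).
\]
We apply Lemma \ref{interp} with $\lambda=\pm\gamma$ and use $D(Q_{U^c})\le D(Q)$ to obtain
\begin{align}
\beta\,\big|\E_QH(X^{U^c}+z^U)\big|&\le\kappa\big(R+D(Q)+\E_Q\|z^U\|^2\big),\label{two1}\\
\beta\,\big|\E_QH((1-\eta)X+\eta z)\big|&\le\kappa\Big(R+D(Q)+\E_Q\sum_iI(z_i)\Big).\label{two2}
\end{align}

We pass from values of $H$ to derivatives by the equivalence of norms in finite dimensions. On a fixed non-degenerate interval or square, the coefficients of a polynomial of degree at most $p$ are $\lesssim_p$ its supremum norm. For instance, \eqref{two2} with $z=0$ bounds the polynomial $r\mapsto\beta\,\E_QH(rX)$ on $[0,1]$. Its first two derivatives at $r=1$ therefore satisfy
\begin{equation}\label{radial}
\beta\,\big|\E_Q[X^\top\nabla H(X)]\big|+\beta\,\big|\E_Q[X^\top\nabla^2H(X)X]\big|\lesssim_p\kappa\,(R+D(Q)).
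\end{equation}

The following lemma replaces the spectral condition. Its proof uses Grothendieck's inequality (see \cite{AN,krivine}): for every real matrix $(a_{ij})$ and all vectors $e_i,f_j$ in the unit ball of a real Hilbert space,
\begin{equation}\label{groth}
\Big|\sum_{i,j}a_{ij}\langle e_i,f_j\rangle\Big|\le2\max_{s_i,s_j'\in\{-1,1\}}\sum_{i,j}a_{ij}s_is_j'.
\end{equation}
It also uses conditioning on a random set of coordinates. This is a standard decoupling device \cite{dG}, and a version of it was applied to pseudolikelihood in \cite{DDDK}.

\begin{lem}\label{hess}
Let $u:\cC_N\to\R^N$ satisfy $\E_Q[u_i(X)^2\mid X_j,\ j\ne i]\le2$ for all $i$. Then
\[
\beta\,\big|\E_Q[u^\top\nabla^2H(X)\,u]\big|\lesssim_p\Gamma,\qquad\text{where }\ \Gamma=\kappa\big(R+D(Q)+\E_Q\|u\|^2\big).
\]
\end{lem}

\begin{proof}
Fix $U\subseteq[N]$ and condition on $X^{U^c}$, so that the matrix $G=\nabla^2H(X^{U^c})$ is fixed. For $i\in U$, let $\rho_i=\E_Q[u_i^2\mid X^{U^c}]^{1/2}$. By the tower property, $\rho_i\le\sqrt2$. Apply \eqref{groth} to the matrix $(G_{ij}\rho_i\rho_j)_{i,j\in U}$ and the vectors $u_i/\rho_i$ in the conditional $L^2$ space, with $0/0=0$. This gives vectors $y,y'$, which are supported on $U$ and depend only on $X^{U^c}$, such that $|y_i|=|y_i'|=\rho_i$ for $i\in U$ and
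\[
\Big|\E_Q\Big[\sum_{i,j\in U}G_{ij}u_iu_j\ \Big|\ X^{U^c}\Big]\Big|\le2\,y^\top Gy' .
\]
For $s,t\in[0,1/3]$, the vector $z=sy+ty'$ satisfies $|z_i|\le\frac23\rho_i\le1$ on $U$, and $\E_Q\|z\|^2\le\E_Q\|u\|^2$. By \eqref{two1}, the polynomial $(s,t)\mapsto\beta\,\E_QH(X^{U^c}+sy+ty')$ is bounded in absolute value by $\Gamma$ on $[0,1/3]^2$. Its coefficient of $st$ is $\beta\,\E_Q[y^\top Gy']$. Hence, uniformly in $U$,
\begin{equation}\label{fixedU}
\Big|\beta\,\E_Q\sum_{i,j\in U}\partial_i\partial_jH(X^{U^c})\,u_iu_j\Big|\lesssim_p\Gamma .
\end{equation}

Now let $U$ contain each index independently with probability $1-r$. The polynomial $\partial_i\partial_jH$ is multilinear, involves neither $x_i$ nor $x_j$, and vanishes if $i=j$. So the average over $U$ of the expression inside the absolute value in \eqref{fixedU} is $(1-r)^2q(r)$, where
\[
q(r)=\beta\,\E_Q[u^\top\nabla^2H(rX)\,u].
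\]
Thus $|q|\lesssim_p\Gamma$ on $[0,1/2]$. Since $q$ is a polynomial of degree at most $p-2$, we conclude that $|q(1)|\lesssim_p\Gamma$.
\end{proof}

\subsection{Proof of Lemma \ref{score}}\label{sec:score}

In Steps 1 and 2 we work under $\P_\alpha$ for an arbitrary $\alpha\in(0,\beta]$. Put $k=\alpha\nabla H(X)$, $B=\alpha\nabla^2H(X)$ and $S_\alpha=\sum_ik_i(X_i-\tanh k_i)$, so that $S_\beta=S$.

\medskip\noindent\emph{Step 1: a covariance inequality.}
Let $g(t)=t\sech t$. Then $|g(t)|\le|\tanh t|$ and $|g'(t)|\le1$. Define
\[
\zeta_i=X_ie^{-X_ik_i},\qquad \xi_i=g(k_i)\zeta_i,\qquad v_i=X_i\xi_i,\qquad w_i=\zeta_i-X_i .
\]
The weight $e^{-X_ik_i}$ is the one used in interaction screening \cite{VMLC}. Since $x-\tanh t=xe^{-xt}\sech t$ for $x=\pm1$, we have $S_\alpha=\sum_i\xi_i$. Let $\E_i$ denote expectation given all spins except $X_i$. Under it, $X_i=x$ has probability $e^{xk_i}/(2\cosh k_i)$, so
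\[
\E_i\zeta_i=0,\qquad \E_i\zeta_i^2=1,\qquad \E_i[X_i\zeta_i]=\sech k_i .
\]
It follows that
\begin{equation}\label{moments}
\E_i\xi_i^2=\E_iv_i^2\le\tanh^2k_i,\qquad \E_iw_i^2=2-2\sech k_i\le2\tanh^2k_i .
\end{equation}

Fix $i\ne j$, and let $\E_{ij}$ denote expectation given all spins except $(X_i,X_j)$. The conditional law of this pair is $Z^{-1}e^{ax+a'y+\tau xy}$, where $\tau=B_{ij}$ and the numbers $a,a',\tau,Z$ depend only on the other spins. At $(X_i,X_j)=(x,y)$ we have $k_i=a+\tau y$ and $k_j=a'+\tau x$. Therefore
\[
e^{ax+a'y+\tau xy}\,e^{-xk_i-yk_j}=e^{-\tau xy}=\cosh\tau-xy\sinh\tau .
\]
For $x,y\in\{-1,1\}$, write $g(a+\tau y)=m+\delta y$ and $g(a'+\tau x)=m'+\delta'x$. Then $|m|,|m'|\le1$ and $|\delta|,|\delta'|\le\min\{|\tau|,1\}$. Summing over the four values of $(x,y)$ gives
\begin{align}
\E_{ij}[\zeta_i\zeta_j]&=-4Z^{-1}\sinh\tau,\label{zeta}\\
\E_{ij}[\xi_i\xi_j]&=4Z^{-1}(\delta\delta'\cosh\tau-mm'\sinh\tau),\notag\\
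\E_{ij}[v_iv_j]&=4Z^{-1}(mm'\cosh\tau-\delta\delta'\sinh\tau).\notag
\end{align}
Consequently,
\[
\E_{ij}[\xi_i\xi_j+\tau v_iv_j]=4Z^{-1}\big\{mm'(\tau\cosh\tau-\sinh\tau)+\delta\delta'(\cosh\tau-\tau\sinh\tau)\big\}.
\]
For $\tau\ge0$ we have $0\le\tau\cosh\tau-\sinh\tau\le\tau\sinh\tau$, because $\tau e^{-\tau}\le\sinh\tau$. By symmetry, the first term in the braces is at most $\tau\sinh\tau$ for all real $\tau$. Also, $\tanh|\tau|\ge\frac12\min\{|\tau|,1\}$ gives $\min\{\tau^2,1\}\cosh\tau\le2\tau\sinh\tau$. The second term is thus at most $|\delta\delta'|\max\{\cosh\tau,\tau\sinh\tau\}\le2\tau\sinh\tau$. By \eqref{zeta},
\[
\E_{ij}[\xi_i\xi_j]\le-\E_{ij}[B_{ij}v_iv_j]-3\,\E_{ij}[B_{ij}\zeta_i\zeta_j].
\]
Since $B$ has zero diagonal, summing over $i\ne j$ and using \eqref{moments} yields
\begin{equation}\label{cov}
\E_\alpha S_\alpha^2\le\sum_i\E_\alpha\tanh^2k_i-\E_\alpha[v^\top Bv]-3\,\E_\alpha[\zeta^\top B\zeta].
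\end{equation}

\medskip\noindent\emph{Step 2: the variance of the score.}
Write $D=D(\P_\alpha)$. By \eqref{radial} and $\alpha\le\beta$,
\begin{equation}\label{diag}
\sum_i\E_\alpha\tanh^2k_i\le\sum_i\E_\alpha[k_i\tanh k_i]=\E_\alpha[X^\top k]\lesssim_p\kappa(R+D).
\end{equation}
The variable $(BX)_i$ does not involve $X_i$, and $\E_i\zeta_i=0$. Hence $\E_\alpha[\zeta^\top BX]=0$, and so
\[
-\E_\alpha[\zeta^\top B\zeta]=\E_\alpha[X^\top BX]-\E_\alpha[w^\top Bw].
\]
The first term on the right is bounded by \eqref{radial}. By \eqref{moments}, Lemma \ref{hess} applies with $Q=\P_\alpha$ to both $u=v$ and $u=w$. In both cases $\E_\alpha\|u\|^2\lesssim_p\kappa(R+D)$, by \eqref{diag}. Substituting these bounds into \eqref{cov} gives
\begin{equation}\label{global}
\E_\alpha S_\alpha^2\lesssim_p\kappa^2\big(R+D(\P_\alpha)\big),\qquad0<\alpha\le\beta .
\end{equation}

\medskip\noindent\emph{Step 3: localization.}
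Let $\theta=1-1/b\in[1/2,1)$, $\alpha=\theta\beta$ and $\Delta=\theta F(\beta)-F(\alpha)$. By convexity, $\Delta\ge0$ and
\[
D(\P_\alpha)=\alpha F'(\alpha)-F(\alpha)\le\alpha\,\frac{F(\beta)-F(\alpha)}{\beta-\alpha}-F(\alpha)=b\Delta .
\]
Moreover, $\log(\P_\beta/\P_\alpha)=\ell/b-\Delta$. Since $R\le b$, it follows from \eqref{global} that
\begin{equation}\label{local}
\E_\beta[S_\alpha^2\one\{\ell\le b\}]\le e^{1-\Delta}\,\E_\alpha S_\alpha^2\lesssim_p\kappa^2b\,(1+\Delta)e^{-\Delta}\le\kappa^2b .
\end{equation}

It remains to compare $S$ with $S_\alpha$. We have $W-S=\sum_ih_i\tanh h_i$ and $W-S_\alpha/\theta=\sum_ih_i\tanh(\theta h_i)$. As $\tanh$ is increasing and concave on $[0,\infty)$,
\[
\theta(W-S)\le W-S_\alpha/\theta\le W-S .
\]
This rearranges to $S_\alpha/\theta^2-W/(b-1)\le S\le S_\alpha/\theta$. On $\{W\le Kb\}$ we therefore have $|S|\le4|S_\alpha|+2K$. Together with \eqref{local}, this proves the lemma. \qed

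\subsection{Proof of Lemma \ref{curv}}

In each part, let $\mathcal A\subseteq\cE_b$ be the event in question, which we may assume is non-empty. Put $Q=\P_\beta(\,\cdot\mid\mathcal A)$, $\omega=-\log\P_\beta(\mathcal A)$ and $D=D(Q)$. Then
\begin{equation}\label{DQ}
D=\E_Q\ell+\omega,\qquad\text{so}\qquad b/2\le D\le b+\omega .
\end{equation}

By \eqref{radial}, there is $C=C(p)\ge1$ with $\E_QW\le C\kappa(R+D)\le C\kappa(2b+\omega)$. Take $K_p=3C$. For the event in \eqref{curv1} we have $\E_QW>3C\kappa b$, which forces $\omega\ge b$. This proves \eqref{curv1}.

For the event in \eqref{curv2}, consider the polynomial
\[
\phi(\eta)=\beta\,\E_QH\big((1-\eta)X+\eta\tanh h(X)\big),
\]
where $\tanh$ acts coordinatewise. By \eqref{DQ}, $\phi(0)=F(\beta)+D-\omega$. Also, $\phi'(0)=-\E_QS\ge-b/8$. By \eqref{two2} and $R\le b\le2D$, we have $|\phi|\le\kappa(R+D+b/8)\le4\kappa D$ on $[0,1]$. So there is $C'=C'(p)\ge1$ such that
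\[
\phi(\eta)\ge F(\beta)+D-\omega-\eta b/8-C'\kappa D\eta^2,\qquad\eta\in[0,1].
\]
On the other hand, \eqref{int2} with $\lambda=\beta$ gives
\[
\phi(\eta)\le F(\beta)+(1-\eta)D+\eta b/8 .
\]
Comparing the two bounds,
\[
\omega\ge\eta(D-b/4)-C'\kappa D\eta^2\ge D(\eta/2-C'\kappa\eta^2).
\]
The choice $\eta=1/(4C'\kappa)$ gives $\omega\ge D/(16C'\kappa)\ge b/(32C'\kappa)$. This proves \eqref{curv2}. \qed

\section{Proofs of Theorem \ref{lower} and Corollary \ref{extensive}}\label{sec:lower}

\subsection{Proof of Theorem \ref{lower}}
We apply Le Cam's two-point method along a chain of parameters. We have $\frac{d}{dt}\P_t(x)=\P_t(x)(H_N(x)-F_N'(t))$, and $F_N''(t)$ is the variance of $H_N$ under $\P_t$. So the total variation distance satisfies
\begin{equation}\label{tv}
d_{\mathrm{TV}}(\P_s,\P_{s'})\le\frac12\int_s^{s'}\sqrt{F_N''(t)}\,dt,\qquad s<s' .
\end{equation}
The set in the theorem is contained in the union, over integers $m\ge1$, of the sets
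\[
\Theta_m=\big\{\beta\in[1/m,\beta_1-1/m]:\ \P_\beta(r_N|T_N-\beta|\le m)\ge3/4\text{ for all }N\ge m\big\}.
\]
Fix $N\ge m$, and let $t_1<\dots<t_n$ be points of $\Theta_m$ with gaps at least $3m/r_N$. The events $\{r_N|T_N-t_j|\le m\}$ are disjoint, so $d_{\mathrm{TV}}(\P_{t_j},\P_{t_{j+1}})\ge1/2$. By \eqref{tv}, the Cauchy--Schwarz inequality and \eqref{renyi},
\[
n-1\le\int_{1/m}^{\beta_1-1/m}\sqrt{F_N''(t)}\,dt\le\sqrt{m\beta_1R_N(\beta_1)} .
\]
If the family of points is maximal, the intervals of radius $3m/r_N$ around them cover $\Theta_m$. The outer measure of $\Theta_m$ is therefore at most $6m\big(1+\sqrt{m\beta_1R_N(\beta_1)}\big)/r_N$, which tends to zero along a subsequence. \qed

\subsection{Proof of Corollary \ref{extensive}}
Taking $\gamma=\beta$ gives $\kappa_N(\beta)\le1+\beta\max_x|H_N(x)|/R_N(\beta)$. So (1) follows from Theorem \ref{main} and the monotonicity of $R_N$. For (2), apply Theorem \ref{lower} with $r_N=\sqrt N$ to each rational $\beta_1\in(0,\beta^*)$. \qed

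\section{Proofs of Corollaries \ref{glass} and \ref{sparse}}\label{sec:cors}

\subsection{Proof of Corollary \ref{glass}}
Write $\E$ for expectation over the signs, and let $\sum_Aw_A^2\le CN$. For any deterministic family $\mathcal F_N$ of sets, Hoeffding's inequality and a union bound give
\begin{equation}\label{supnorm}
\max_{x\in\cC_N}\Big|\sum_{A\in\mathcal F_N}\epsilon_Aw_A\prod_{i\in A}x_i\Big|\le2\Big(N\sum_{A\in\mathcal F_N}w_A^2\Big)^{1/2}
\end{equation}
with probability at least $1-2^{N+1}e^{-2N}$. So \eqref{supnorm} holds almost surely for all large $N$. In particular, $\{H_N\}$ is almost surely extensive. By Corollary \ref{extensive}, it suffices to show that $\beta^*=0$ if \eqref{spread} holds, and that $\beta^*=\infty$ otherwise.

Suppose that \eqref{spread} holds. For $U\subseteq[N]$, put
\[
Y_i=\sum_{A:\,A\cap U=\{i\}}\epsilon_Aw_A\prod_{j\in A\setminus\{i\}}X_j,\qquad d_i^U=\sum_{A:\,A\cap U=\{i\}}w_A^2\le d_i .
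\]
The log-partition function is convex in the coefficients. By Jensen's inequality, deleting all terms with $|A\cap U|\ne1$ does not increase $\E F_N(\beta)$. What remains is $\sum_{i\in U}X_iY_i$, and the $Y_i$ involve no spin in $U$. Hence
\[
\E F_N(\beta)\ge\E\log\E_0\prod_{i\in U}\cosh(\beta Y_i)\ge\sum_{i\in U}\log\cosh\big(\beta\,\E_0\E|Y_i|\big).
\]
Khintchine's inequality gives $\E|Y_i|\ge(d_i^U/3)^{1/2}$. So the last sum is at least $c(\beta)\sum_i\min\{d_i^U,1\}$, where $c(\beta)>0$. If $d_i>0$, then $\min\{d_i^U,1\}\ge(d_i^U/d_i)\min\{d_i,1\}$, and the average of $d_i^U/d_i$ over a uniformly random $U$ is at least $2^{-p}$. By \eqref{spread}, $\liminf_N\E F_N(\beta)/N>0$ for every $\beta>0$.

In the other direction, Jensen's inequality gives $\E F_N(\gamma)\le\sum_A\log\cosh(\gamma w_A)\le C\gamma^2N/2$. Changing $\epsilon_A$ changes $F_N(\gamma)$ by at most $2|\gamma w_A|$. By the bounded differences inequality and the Borel--Cantelli lemma, almost surely $F_N(\gamma)-\E F_N(\gamma)=o(N)$ for all rational $\gamma$. Now \eqref{chord}, with a small rational $\gamma$, gives $\liminf_NR_N(\beta)/N>0$ for every rational $\beta>0$. Thus $\beta^*=0$.

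Suppose instead that $\sum_i\min\{d_i,1\}=o(N)$ along a subsequence. Fix a rational $\delta\in(0,1)$, and let $V=\{i:d_i>\delta\}$. Then $|V|=o(N)$ along the subsequence. Since $\sum_{A\not\subseteq V}w_A^2\le\delta N$, the bound \eqref{supnorm} shows that deleting the terms with $A\not\subseteq V$ changes $R_N(\beta)$ by at most $4\beta\sqrt\delta\,N$. The remaining Hamiltonian involves only $|V|$ spins, so its R\'enyi divergence \eqref{renyi} is at most $|V|\log2$. Letting $\delta\to0$ gives $\liminf_NR_N(\beta)/N=0$ for all $\beta$. Thus $\beta^*=\infty$. \qed

\subsection{Proof of Corollary \ref{sparse}}
The model is extensive. Suppose that $|E_N|\le CN$, and take $cN$ disjoint edges. At most $cN/2$ vertices have degree greater than $d=2pC/c$. Discard the chosen edges that contain such a vertex. Each remaining one is joined by an edge of $E_N$ to at most $p^2d$ of the others. So we can greedily select $c'N$ of them, called blocks, such that no edge of $E_N$ meets two blocks. Here $c'>0$ does not depend on $N$.

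Let $0\le t\le\beta$, and condition $\P_t$ on the spins outside the blocks. The blocks become independent, and $H_N$ is a constant plus one term for each block. Each term is bounded by $pd$ in absolute value. Its top-degree coefficient is $\pm1$, so its variance under the uniform measure is at least $1$. The conditional law of a block has density at least $e^{-2\beta pd}$ with respect to the uniform measure. Hence $F_N''(t)\ge c'Ne^{-2\beta pd}$. By \eqref{renyi}, $R_N(\beta)=\Omega(N)$, and Corollary \ref{extensive} applies. \qed

\section{Proofs from Section \ref{sec:spec}}\label{sec:specproofs}

In this section $H$ is homogeneous of degree $p$. Thus $x^\top\nabla H(x)=pH(x)$ and $\nabla^2H(x)x=(p-1)\nabla H(x)$.

\subsection{Proof of Corollary \ref{spectral}}
After rescaling $H$, we may take $\beta=1$. We may also assume that $\Lambda\ge1$ and $F(1)\ge1$. By multilinearity, $\|\nabla^2H\|\le\Lambda$ on all of $[-1,1]^N$. Let $f=\|\nabla H\|$ and $\sigma^2=\E_0f^2$.

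We first bound $F$ near zero. Fix $x$, choose a unit vector $e$ with $f(x)=e^\top\nabla H(x)$, and let $x^{(i)}$ be $x$ with its $i$th spin flipped. Then $f(x)-f(x^{(i)})\le2x_i(\nabla^2H(x)e)_i$, so
\[
\sum_i\big(f(x)-f(x^{(i)})\big)_+^2\le4\Lambda^2 .
\]
By \cite[Theorem 6.7]{BLM}, a uniform bound $\nu$ on this sum implies $\P_0(f>\E_0f+t)\le e^{-t^2/(2\nu)}$ for all $t>0$. As $\E_0f\le\sigma$, integration gives $\E_0\exp\{(f-\sigma)_+^2/(16\Lambda^2)\}\le2$. Using $f^2\le2\sigma^2+2(f-\sigma)_+^2$ and \eqref{gibbs}, we get, for real $\gamma$,
\begin{align*}
F(\gamma)+D(\P_\gamma)=\gamma\,\E_\gamma H&=\frac1p\sum_i\E_\gamma\big[\gamma\,\partial_iH\tanh(\gamma\,\partial_iH)\big]\\
&\le\frac{\gamma^2}2\,\E_\gamma f^2\le\gamma^2\sigma^2+16\gamma^2\Lambda^2\big(D(\P_\gamma)+\log2\big).
\end{align*}
Therefore
\begin{equation}\label{Fup}
F(\gamma)\le\gamma^2(\sigma^2+16\Lambda^2),\qquad|\gamma|\le1/(4\Lambda).
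\end{equation}

Next we bound $F(1)$ from below. Apply \eqref{int2} with $Q=\P_0$, $\lambda=1$, $\eta=1/2$ and $z=t\tanh\nabla H(X)$, where $t=2^{-p-1}/\Lambda$. Taylor's theorem at $X/2$ gives
\[
H\big((X+z)/2\big)\ge2^{-p}H(X)+2^{-p}z^\top\nabla H(X)-\Lambda\|z\|^2/8 .
\]
With $Y_i=\partial_iH(X)$, it follows that
\[
F(1)\ge2^{-p}\,\E_0[z^\top\nabla H]-\Lambda\,\E_0\|z\|^2\ge\frac{2^{-2p-2}}\Lambda\sum_i\E_0[Y_i\tanh Y_i].
\]
Put $\sigma_i^2=\E_0Y_i^2$. Then $(p-1)\sigma_i^2=\E_0\sum_j(\partial_i\partial_jH)^2\le\Lambda^2$. Bonami's inequality \cite[Chapter 9]{OD} gives $\E_0Y_i^4\le9^p\sigma_i^4$, so $\E_0|Y_i|^3\le3^p\Lambda\sigma_i^2$. Since $y\tanh y\ge y^2/(1+|y|)$, the Cauchy--Schwarz inequality gives, when $\sigma_i>0$,
\[
\E_0[Y_i\tanh Y_i]\ge\frac{\sigma_i^4}{\sigma_i^2+\E_0|Y_i|^3}\ge\frac{\sigma_i^2}{1+3^p\Lambda}.
\]
Thus $\sigma^2=\sum_i\sigma_i^2$ is at most a constant multiple of $F(1)$, the constant depending only on $p$ and $\Lambda$.

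By \eqref{Fup} and $F(1)\ge1$, there is $C=C(p,\Lambda)$ such that $F(\gamma)\le C\gamma^2F(1)$ for $|\gamma|\le1/(4\Lambda)$. Take $\gamma=\min\{1/(4\Lambda),1/(2C)\}$. Then $F(\pm\gamma)\le\gamma F(1)/2$, and \eqref{chord} gives $R(1)\ge\gamma F(1)/2$. Hence $\kappa(1)\le2/\gamma$, and Theorem \ref{main} completes the proof. \qed

\subsection{Proof of Proposition \ref{second}}
We use the notation of Section \ref{sec:score} with $\alpha=\beta$, so that $k=h$. In \eqref{zeta} we have
\[
Z=2e^\tau\cosh(a+a')+2e^{-\tau}\cosh(a-a')\ge4\cosh\tau .
\]
Therefore $-\E_\beta[\zeta^\top B\zeta]\le\E_\beta\sum_{i,j}B_{ij}^2\le N\,\E_\beta\|B\|^2=O(N)$. Next,
\[
\E_iv_i^4=g(h_i)^4\,\frac{\cosh3h_i}{\cosh h_i}\le4h_i^4\sech^2h_i
\]
is bounded by an absolute constant. So $\E_\beta\|v\|^4=O(N^2)$, and the Cauchy--Schwarz inequality gives $|\E_\beta[v^\top Bv]|=O(N)$. By \eqref{cov}, $\E_\beta S^2=O(N)$.

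From \eqref{model} we have $\P_\beta(\beta H\le F(\beta)/2)\le e^{-F(\beta)/2}$. Also, $\|h\|^2\le N\|B\|^2$. Given $\delta>0$, these bounds and (S2) provide $c,C>0$ such that, for large $N$, with probability at least $1-\delta$,
\[
|S|\le C\sqrt N,\qquad\|h\|^2\le CN,\qquad\sum_ih_i\tanh h_i=p\beta H-S\ge cN .
\]
On this event, with $M=2C/c$, we have $\sum_ih_i^2\one\{|h_i|\le M\}\ge cN-\|h\|^2/M\ge cN/2$. Observation \ref{root}, with $\varepsilon$ a large multiple of $N^{-1/2}$, completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{AN} N. Alon and A. Naor, Approximating the cut-norm via Grothendieck's inequality, \emph{SIAM J. Comput.} 35, 787--803, 2006.

\bibitem{besag} J. Besag, Statistical analysis of non-lattice data, \emph{The Statistician} 24, 179--195, 1975.

\bibitem{BM} B. B. Bhattacharya and Sumit Mukherjee, Inference in Ising models, \emph{Bernoulli} 24, 493--525, 2018.

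\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{chatterjee} S. Chatterjee, Estimation in spin glasses: A first step, \emph{Ann. Statist.} 35, 1931--1946, 2007.

\bibitem{CD} S. Chatterjee and A. Dembo, Nonlinear large deviations, \emph{Adv. Math.} 299, 396--450, 2016.

\bibitem{CSW} W.-K. Chen, A. Sen and Q. Wu, Joint parameter estimations for spin glasses, arXiv:2406.10760, 2024.

\bibitem{CGFS} F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer, Some intersection theorems for ordered sets and graphs, \emph{J. Combin. Theory Ser. A} 43, 23--37, 1986.

\bibitem{DDDK} Y. Dagan, C. Daskalakis, N. Dikkala and A. V. Kandiros, Learning Ising models from one or multiple samples, \emph{STOC}, 2021; arXiv:2004.09370.

\bibitem{DDP} C. Daskalakis, N. Dikkala and I. Panageas, Logistic regression with peer-group effects via inference in higher-order Ising models, \emph{AISTATS}, 3653--3663, 2020.

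\bibitem{deb} N. Deb, Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields, arXiv:2510.04972, 2025.

\bibitem{dG} V. H. de la Pe\~na and E. Gin\'e, \emph{Decoupling: From Dependence to Independence}, Springer, 1999.

\bibitem{GM} P. Ghosal and Sumit Mukherjee, Joint estimation of parameters in Ising model, \emph{Ann. Statist.} 48, 785--810, 2020.

\bibitem{krivine} J.-L. Krivine, Constantes de Grothendieck et fonctions de type positif sur les sph\`eres, \emph{Adv. Math.} 31, 16--30, 1979.

\bibitem{MB} J. Miles and S. Bhattacharya, Inference in high-dimensional logistic regression under tensor network dependence, arXiv:2603.20082, 2026.

\bibitem{MSB} Somabha Mukherjee, J. Son and B. B. Bhattacharya, Estimation in tensor Ising models, arXiv:2008.12882, 2020.

\bibitem{MSW} Sumit Mukherjee, A. Sen and Q. Wu, Joint parameters estimation in cubic tensor model, arXiv:2607.29619, 2026.

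\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.

\bibitem{VMLC} M. Vuffray, S. Misra, A. Y. Lokhov and M. Chertkov, Interaction screening: Efficient and sample-optimal learning of Ising models, \emph{NIPS}, 2016.

\end{thebibliography}
\end{document}
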